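# Stable Marriage: Loyalty vs. the Order of Proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Deferred Acceptance algorithm, it makes no difference which unmatched doctor proposes next. This fails when hospitals are loyal in the sense of Ronen, Hess, Belfer, Mauras and Eden, that is, when they replace their doctor only by one ranked more than $k$ places higher. We ask how much loyalty it takes for the order to matter. Preferences are complete and uniformly random, and the next proposer is chosen by a rule that sees only the history of the run.

With $n$ doctors and $n$ hospitals, polylogarithmic loyalty is enough. We show that exactly one additional doctor moves the threshold to $n^{1/4}$, and that the transition is abrupt. If $k\le n^{1/4}/\operatorname{polylog} n$, any two rules fixed in advance output exactly the same matching with high probability. If $k\ge n^{1/4}\operatorname{polylog} n$, two rules that begin by collecting all first proposals, in opposite or independent random orders, output matchings that differ at $n/\operatorname{polylog} n$ hospitals with high probability.

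## 1 Introduction

The Deferred Acceptance algorithm (DA) of Gale and Shapley [5] lets unmatched doctors propose down their lists while each hospital holds its best offer. Offers may be processed one at a time and in any order, and the outcome is always the doctor-optimal stable matching [5, 9]. A clearinghouse therefore never has to justify whose application it opened first.

In random markets, this outcome is very sensitive to competition. Ashlagi, Kanoria and Leshno [2] showed that passing from $n$ to $n+1$ doctors, with $n$ hospitals, raises the doctors' average rank from order $\log n$ to order $n/\log n$. Ronen et al. [10] asked whether loyalty protects the doctors. In their model, a hospital switches only for a gain of more than $k$ ranks. They proved that the average rank is still $\tilde\Theta(\sqrt n)$ at $k=n-\sqrt n\ln n$.

**Loyalty vs. Order.** A loyal hospital that ranks two doctors closely keeps the one who came first. Ronen et al. note that the outcome can thus depend on the order of proposals, and they prove their rank bounds for every order. We study this dependence itself: *if the same market is cleared twice, in different orders, is the same matching obtained?*

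One might expect competition to make things worse, since it produces a long rejection chain along which small discrepancies can spread. We find that up to loyalty about $n^{1/4}$ the chain erases every discrepancy. Beyond that level, it can spread them to almost linearly many hospitals.

### 1.1 Our Results

Following [10], an *L-DA variant* is DA with loyalty $k$, together with a rule that picks the next unmatched doctor from the past proposals and answers. The rule may use coins that are independent of the preferences.

Call two variants *reshuffled* if each begins with a round in which every doctor proposes once, and the orders of the two rounds are either opposite or independent and uniformly random. After this round the rules are arbitrary. Throughout, $C$ is a sufficiently large absolute constant, and w.h.p. means with probability $1-o(1)$, uniformly in $k$ and in the variants.

**Balanced Market.** With $n$ doctors and $k\ge\ln^C n$, two reshuffled variants output different matchings w.h.p. (Theorem 3.1). The algorithm stops too early to overwrite the decisions of the first round.

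**Unbalanced Market.** Our main results concern $n+1$ doctors.

| Loyalty | Pair of variants | Outputs, w.h.p. | |
|---|---|---|---|
| $k\le n^{1/4}/\ln^C n$ | any two | identical | Theorem 4.1 |
| $k\ge n^{1/4}\ln^C n$ | reshuffled | differ at $\ge n/\ln^C n$ hospitals | Theorem 4.2 |

In particular, below the threshold the two variants leave the same doctor unmatched, although the Rural Hospital Theorem fails under loyalty.

Here is the intuition for the exponent, ignoring logarithms. Call a hospital a *dispute* if the two runs hold different doctors there, although both doctors have proposed to it in both runs. After $nt$ proposals, about $k/t$ disputes from the first round survive.

We show that $j$ disputes keep the runs about $\sqrt{jn}$ matches apart. This lag makes further close pairs arrive in opposite orders, which creates about $(kt/n)\sqrt{jn}$ new disputes each time $t$ doubles. The original disputes die out at $t\approx k$, while a single dispute can reproduce once $t\approx\sqrt n/k$. These times coincide at $k=n^{1/4}$.

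### 1.2 Related Works

The closest work is [10], from which we take the model and the observation that order can matter. Its results concern the number of proposals in one run. Hamdan [6] studies the same displacement rule with simultaneous rounds, focusing on fairness, incentives and efficiency. Short proofs of the effect of competition without loyalty appear in [4, 8]. Ahlberg, Deijfen and Sfragara [1] study a different kind of sensitivity, in which edge costs shared by the two sides are perturbed. We know of no earlier result that quantifies the dependence on order under loyalty.

Revealing preferences only when they are needed goes back to Wilson [12] and Knuth [7]. Our coupling, in which each run replays the moves of the other, is inspired by abelian networks [3] and cycle popping [11]. In those settings all moves commute, while here we must control the few that do not.

### 1.3 Organization

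Section 2 defines the coupling and collects probabilistic tools. Section 3 treats the first round and the balanced market. Section 4 treats the unbalanced market, and Section 5 lists open questions.

## 2 Preliminaries

There are $n$ hospitals and either $n$ doctors (*balanced*) or $n+1$ doctors (*unbalanced*). All preference lists are independent uniform permutations. A run stops when all doctors are matched or some doctor has been rejected by every hospital.

**Loyalty.** Let $1\le k\le n$. A *proposal* is a pair $(d,h)$, and its *rank* is the position of $d$ in the list of $h$. An unmatched hospital accepts any proposal. A hospital holding rank $r'$ accepts rank $r$ if and only if $r<r'-k$. We use three consequences.

- A proposal that would be refused now would also be refused later.
- A hospital that has received rank $r$ holds rank at most $r+k$.
- A hospital holding rank at most $k+1$ never switches.

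**Notation.** Let $\lambda$ be the least power of two with $\lambda\ge\ln^2 n$. We write $x\lesssim y$ if $x\le\lambda^c y$ for an absolute constant $c$ and all large $n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$.

**Running Two Variants Together.** Fix two variants and their coins. We execute them on the same preferences in *steps*. Run 1 moves at odd steps and run 2 at even steps. If one run has stopped, the other takes the remaining steps, and once both have stopped nothing changes.

In a step, the mover makes its next proposal, and we *reveal* its hospital and rank. Then, as long as the next proposal of either run is already revealed, that run makes it. We call this a *replay*. After each step, the next proposal of each run is therefore *fresh*, meaning not yet revealed. A revealed proposal is *common* if both runs have made it, and *private* otherwise.

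Given the past, a fresh proposal goes to a uniform hospital among those not yet revealed in the doctor's list. Its rank is uniform among the ranks not yet revealed at that hospital. While every agent has fewer than $n/4$ revealed proposals,

$$\text{each available (hospital, rank) pair has probability in }\left[\tfrac1{2n^2},\tfrac2{n^2}\right].\tag{1}$$

A set of steps is *predictable* if the membership of each step is known before that step.

**Scales.** A *scale* is a power of two $t$ with $\lambda\le t\le\min\{n^{3/4},\,n/(k\lambda^3)\}$. *Epoch* $t$ consists of the steps in $(nt,2nt]$. Set

$$u_t=\lfloor n/(\lambda t)\rfloor,\qquad R_t=\lambda^2n/t .$$

Then $u_t\ge\max\{\lambda^2k,n^{1/5}\}$. A proposal is *$t$-low* if its rank is at most $R_t$. It is *$t$-solo* at a given step if its rank is at most $u_t$ and no other revealed proposal to its hospital has rank at most $2u_t$. A solo proposal is held in every run that has made it.

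### 2.1 Probabilistic Facts

**Lemma 2.1.** *Let $X_1,X_2,\dots$ be adapted indicators with conditional probabilities $p_1,p_2,\dots$. With probability at least $1-2e^{-\lambda}$, all partial sums satisfy*

$$\tfrac12\sum p_s-\lambda\le\sum X_s\le2\sum p_s+\lambda.$$

*Proof.* Apply the maximal inequality to the supermartingales $\exp(\theta\sum X_s-(e^\theta-1)\sum p_s)$ with $\theta=\pm1$. ∎

We apply this standard bound to polynomially many sequences, for instance one for each starting step and each value of some integer parameters. We then argue deterministically on the event that all these applications succeed, so no conditioning on this event is involved.

**Lemma 2.2.** *For every scale $t$, the following hold w.o.p. within the first $8nt$ steps. Parts (d) and (e) concern the unbalanced market only.*

*(a) Each hospital has at most $\lambda t$ revealed proposals, and at most $\lambda^3$ of rank at most $3R_t$. Each doctor has at most $\lambda^3t$ revealed proposals, and $\lesssim1$ of rank at most $3\lambda R_t$.*

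*(b) Suppose hospitals are added to a set $X$ on the basis of what has been revealed. At most $|X|/2+\lambda$ of them receive a fresh proposal of rank at most $2u_t$ after being added.*

*(c) A predictable set $I$ of steps reveals $\lesssim|I|/t+1$ proposals of rank at most $3\lambda R_t$. If $|I|\ge\lambda^3t$, it reveals at least $|I|/(\lambda^2t)$ proposals that remain $t$-solo through step $8nt$.*

*(d) Let $X$ be a set of hospitals known after step $\sigma$. Suppose $L\ge\lambda^5t^2$, $|X|L\ge\lambda^3nt$ and $\sigma+L\le 8nt$. Then each run makes a fresh proposal of rank at most $u_t$ to $X$ during $(\sigma,\sigma+L]$.*

*(e) From step $nt$ on, every hospital holds a $t$-low proposal in both runs.*

*Proof.* Halt the execution if some agent reaches $n/4$ revealed proposals, so that (1) applies. Part (a) for the halted execution shows that w.o.p. this does not happen. In the unbalanced market, it also shows that neither run stops.

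The hospital bounds in (a) and the first claim of (c) follow directly from (1) and Lemma 2.1. So does (b), where the conditional probabilities sum to $O(|X|/\lambda)$.

Only $O(n/\lambda)$ revealed proposals have rank at most $2u_t$. Each fresh proposal is therefore solo on arrival with probability $\Omega(1/(\lambda t))$. Lemma 2.1 and (b) give the second claim of (c). The steps of a fixed doctor are predictable, and only her last revealed proposal can be solo. Hence (c) gives the doctor bounds in (a).

For (d), fix $h\in X$. By (a), at most $\lambda^4t^2$ steps belong to doctors with a revealed proposal to $h$. So $h$ is available at $\Omega(L)$ steps of each run, always with at least $u_t/2$ of its top $u_t$ ranks unrevealed. The conditional probabilities sum to $\Omega(|X|Lu_t/n^2)=\Omega(\lambda^2)$, and Lemma 2.1 applies.

The same calculation with $X=\{h\}$, $\sigma=0$, $L=nt$ and ranks up to $R_t/2$ proves (e), since $R_t/2+k\le R_t$. ∎

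**Lemma 2.3.** *Join $d$ and $h$ if $h$ is among the top $m$ choices of $d$ and $d$ is among the top $R$ choices of $h$. Suppose $\theta=mR/n\le1/10$. This graph has a cycle with probability $O(\theta^4)$. W.o.p. it has neither a path with $\lambda$ edges nor $\lambda$ disjoint cycles.*

*Proof.* Any $q$ given edges are all present with probability at most $(\theta/(n+1))^q$. The expected numbers of cycles, of such paths, and of such families of cycles are thus at most $2\theta^4$, $2(n+1)\theta^\lambda$ and $(2\theta^4)^\lambda$. ∎

## 3 Balanced Market

**Theorem 3.1.** *In the balanced market with $k\ge\ln^Cn$, two reshuffled variants output different matchings w.h.p.*

The proof uses two lemmas about the first round. Both hold in either market.

**Lemma 3.1.** *If $k\ge n^{2/3}$, the outputs of two reshuffled variants differ at $\Omega(k^2/n)$ hospitals w.h.p.*

*Proof.* W.h.p., $\Omega(n)$ hospitals are the first choice of exactly two doctors. Independently for each of them, with probability $\Omega(k^2/n^2)$, both doctors have rank at most $k+1$ and they arrive in opposite orders in the two runs. Each run then keeps the first arrival forever. The Chernoff bound completes the proof. ∎

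Call a hospital a *$t$-twin* if the following hold after step $2nt$:

- It has exactly two revealed proposals of rank at most $2u_t$.
- Their ranks are at most $u_t$ and differ by at most $k$.
- Both were common by step $nt$, and the two runs hold different ones.

Let $D(t)$ be the number of $t$-twins.

**Lemma 3.2.** *For two reshuffled variants, w.o.p. $k/t\lesssim D(t)+1$ for every scale $t$.*

*Proof.* Neither run leaves its first round until all first choices are revealed, and at that step both complete it. So the execution begins by revealing the first choices.

By Lemma 2.2(c), there are $\gtrsim n/t$ solo proposals throughout the second half of these steps. Each such step lands within $k$ ranks of a solo proposal, at the same hospital and with rank at most $u_t$, with probability $\gtrsim k/(nt)$. Let $N$ count the hospitals whose first-round proposals satisfy the first two twin conditions. Lemmas 2.1 and 2.2(b) give $k/t\lesssim N+1$.

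These $N$ pairs of doctors are disjoint and depend only on the preferences. W.o.p. at least $N/4-\lambda$ of them arrive in opposite orders, and each run then holds the first arrival. Apply Lemma 2.2(b) to their hospitals. ∎

*Proof of Theorem 3.1.* By Lemma 3.1 we may assume $k<n^{2/3}$, so that $\lambda$ is a scale. A run stops once every hospital has received a proposal. By the coupon collector argument of [12], which is unaffected by loyalty [10, Section 3], this takes at most $2n\ln n$ proposals with probability at least $1-1/n$. So w.h.p. both runs stop before step $n\lambda$. Lemma 3.2 gives $D(\lambda)\ge1$, and the outputs differ at every $\lambda$-twin. ∎

## 4 Unbalanced Market

From now on there are $n+1$ doctors. We work on the w.o.p. events of Section 2.1, and the lemmas and corollary below are asserted on those events. From step $n\lambda$ on, each run has exactly one *free* (unmatched) doctor, so its rule has no choices left.

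### 4.1 The Distance Between Two Runs

Let $S(s)$ be one plus the number of doctors who have a private proposal after step $s$. Call a hospital *split* if the two runs hold different proposals there. At most $S(s)$ hospitals are split, and at least $S(s)-3$ private proposals are held. Our first goal is to bound $S$, for any two variants.

A *state* $(P,\mu)$ of a run consists of the set $P$ of proposals made and the proposal $\mu(h)$ held by each hospital $h$. We only consider states in which all hospitals are matched. For two states $(P,\mu)$ and $(Q,\nu)$, define

$$\phi(h)=\mathbf 1[\mu(h)\notin Q]-\mathbf 1[\nu(h)\in P\setminus\{\mu(h)\}].$$

We call $h$ a *dispute* if $\phi(h)=-1$. This means that the held proposals differ, although both were made in both states. We call $h$ a *merge* if $\phi(h)=1$. This means that neither held proposal was made in the other state.

**Lemma 4.1.** *The numbers of merges and disputes differ by at most one. If the two runs have different free doctors after some step, then their current states have a dispute.*

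*Proof.* Group the terms of $\sum_h\phi(h)$ by the doctor of $\mu(h)$ and of $\nu(h)$, respectively. For a doctor matched in both states, each of her two indicators says that she has made more proposals in $P$ than in $Q$. So they cancel. A doctor free only in $(P,\mu)$ contributes $0$ or $-1$, and a doctor free only in $(Q,\nu)$ contributes $0$ or $1$.

After a step, a free doctor has made all her revealed proposals in the run where she is free. The two contributions are then $-1$ and $0$. ∎

Disputes have a cause that can be counted. A step is a *clash* if its proposal is within $k$ ranks of a proposal to the same hospital that was private just before the step. The rank of a clash is the rank of its fresh proposal.

**Lemma 4.2.** *Let $nt\le s\le2nt$. Suppose $h$ is a dispute between the state of one run after step $s$ and any state reached by the other run by then. Then a clash of rank at most $2R_t$ occurred at $h$ by step $s$.*

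*Proof.* We have $R_t\ge\lambda^5k$. By Lemma 2.2(a), there is an integer $\rho\in[R_t,2R_t]$ such that no revealed rank at $h$ lies in $(\rho,\rho+k]$. Consider only the proposals to $h$ of rank at most $\rho$, and suppose that none was a clash. If two of them are within $k$ ranks, the earlier was then common before the later was revealed.

In order of revelation, call such a proposal of rank $r$ *viable* unless an earlier viable one has rank in $(r,r+k]$. We claim that each run holds the best viable proposal it has received.

The first arrival is viable, and it is accepted because of the gap above $\rho$. Now suppose rank $r$ arrives while rank $r'$ is held.

- If $r<r'-k$, no received viable proposal has rank in $(r,r+k]$. The arrival is viable and is accepted.
- If $r'-k\le r<r'$, the arrival is not viable and is refused.
- If $r>r'$, the arrival is refused, and $r'$ remains the best viable rank.

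This proves the claim. By Lemma 2.2(e), one of the two held proposals has rank at most $\rho$, and both states have received it. Each state therefore holds its best viable proposal. Each has also received the proposal held by the other, so the two coincide, a contradiction. ∎

The next lemma is the main step. It shows that when there are few clashes, few old proposals can remain private.

**Lemma 4.3.** *Let $s$ be a step of epoch $t$. Let $G\ge\lambda^5t$ be such that at most $G^2/n-1$ clashes of rank at most $2R_t$ occur by step $s$. Let $t'\le t$ be a scale and $\Delta\in[G,n]$ an integer. Let $W$ be an interval of steps in epoch $t'$ that ends at a step $r\le s-\Delta t'$. Suppose each run makes at most $xt'$ proposals during $W$, where $x\ge\Delta$.*

*Then the number of $t'$-low proposals revealed in $W$ and still private after step $s$ is*

$$\lesssim\frac x\Delta\,G^{4/3}\Delta^{-1/3}.$$

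*Proof.* By symmetry, we count only proposals of run 1. Low and solo refer to scale $t'$. Put

$$j=G^2/n,\qquad \ell=\lceil\lambda^5n/\Delta\rceil,\qquad w=\lceil(G^2\Delta)^{1/3}\rceil.$$

Note that $w^2\ge n$ and $\ell\lesssim w\le 2x$.

Fix the state $(Q,\nu)$ of run 2 after step $s$. Let $e_1,e_2,\dots$ be the proposals of run 1 in its own order, replays included. Let $\phi_a$ compare its state after $e_a$ with $(Q,\nu)$. By Lemma 4.2, all disputes lie in one set of at most $j-1$ *exceptional* hospitals. By Lemma 4.1, each $\phi_a$ has at most $j$ merges.

Suppose $e_a$ is made during $W$ and goes to $h$. Let $f$ be the proposal that $h$ then rejects, possibly $e_a$ itself. Only $\phi(h)$ can change, and it changes by

$$\mathbf 1[e_a\notin Q]-\mathbf 1[f\notin Q]-\mathbf 1[f=\nu(h)].$$

The proposal $e_{a+1}$ follows $f$ in its doctor's list. It is revealed by step $s$, so it is not the next proposal of run 2. Hence $e_{a+1}\notin Q$ exactly when $f\notin Q$ or $f=\nu(h)$. Therefore

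$$\phi_a(h)-\phi_{a-1}(h)=\mathbf 1[e_a\notin Q]-\mathbf 1[e_{a+1}\notin Q].\tag{2}$$

If this change is nonzero, then $e_a$ is accepted or equals $\nu(h)$. In both cases $e_a$ is low.

A *stretch* is a maximal sequence $e_{a+1},\dots,e_b$ of proposals made during $W$ and lying outside $Q$. These proposals are revealed at consecutive steps of run 1. By Lemma 2.2(c), a stretch of length $y$ contains $\lesssim y/t'+1$ low proposals.

*Long stretches.* Consider a block of $\ell t'$ consecutive steps of run 1 in $W$. It reveals at least $\lambda^3n/\Delta$ proposals that are solo at step $r$. By Lemma 2.2(d), run 2 proposes with rank at most $u_{t'}$ to one of their hospitals $h$ by step $s$. So $\nu(h)$ has rank at most $2u_{t'}$.

If the block lies in a stretch, the solo proposal at $h$ is not in $Q$, and thus $\nu(h)$ was revealed after step $r$. Then $h$ is a merge between $(Q,\nu)$ and the state of run 1 after step $r$. Disjoint blocks give distinct merges. The stretches of length at least $\ell t'$ therefore have total length at most $2j\ell t'$, and they contain $\lesssim j\ell$ low proposals.

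*Short stretches.* Consider the stretches $e_{a+1},\dots,e_b$ with $b-a<\ell t'$. Discard the at most two that touch an end of $W$. For the others, (2) shows that $\phi$ falls at index $a$ and rises at index $b$. Discard those for which $e_a$ or $e_b$ goes to an exceptional hospital. There are $\lesssim j$ of these, by Lemma 2.2(a).

At any other hospital, $\phi(h)$ takes values in $\{0,1\}$. Call a maximal interval of indices on which it equals $1$ a *spell*. For each remaining stretch, one spell ends at $a$ and another begins at $b$.

Place checkpoints every $wt'$ indices and at both ends of $W$. Only $O(jx/w)$ spells contain a checkpoint, and each spell is attached to at most two stretches. Discard these stretches too. Every stretch still remaining gives indices $b'<a<b<a'$ of low proposals such that:

- $e_{b'}$ and $e_a$ go to the same hospital, and $a-b'\le wt'$;
- $b-a<\ell t'$;
- $e_b$ and $e_{a'}$ go to the same hospital, and $a'-b\le wt'$.

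Distinct stretches give distinct indices $a'$.

This pattern concerns run 1 alone. We count it by exposing that run by itself, for which (1) and Lemma 2.1 apply equally. Any $yt'$ consecutive proposals, with $y\ge1$, include $\lesssim y$ low ones. Each index can therefore serve as $a$ with conditional probability $\lesssim w/(nt')$, and any $(w+\ell)t'$ consecutive indices include $\lesssim w^2/n$ possible values of $a$.

At any time, the last $wt'$ indices thus include $\lesssim\ell w^2/n$ possible values of $b$. So $xt'$ consecutive indices include $\lesssim x\ell w^2/n^2+1\lesssim jx/w$ possible values of $a'$.

In total there are $\lesssim jx/w$ short stretches, each with $\lesssim\ell$ low proposals. Together with the long stretches, this gives the bound $\lesssim j\ell x/w\lesssim(x/\Delta)G^{4/3}\Delta^{-1/3}$. ∎

Set $t_1=\lambda^8$. For a scale $t\ge t_1$, let $J_t(s)$ be one plus the number of clashes of rank at most $2\lambda R_t$ by step $s$. Let

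$$G_t(s)=\sqrt{nJ_t(s)}+\lambda^5t.$$

**Lemma 4.4.** *Let $t\ge t_1$ be a scale, $nt\le s\le2nt$ and $G=G_t(s)$.*

*(a) $S(s')\lesssim G$ for all $s'\in(nt/2,s]$.*

*(b) If $s>nt$ and $\Delta\in[G,n]$ is an integer, then $\lesssim G^{4/3}\Delta^{-1/3}$ of the $t$-low proposals revealed in $(n\lambda,s-\Delta t]$ are private after step $s$.*

*Proof.* We may assume $G\le n$. Let $s'\le s$ be a step of an epoch $v\in[t/\lambda,t]$. The value $G$ satisfies the hypotheses of Lemma 4.3 at $s'$. Let $S_v$ be the maximum of $S$ over the steps of epoch $v$ up to $s$, and let $S^*=\max\{S_{v/2},S_v\}$.

Fix an integer $\Delta_0\in[G,n]$. We cover $(n\lambda,s'-\Delta_0v]$ by $O(\lambda)$ intervals. Within each epoch $t'$, group the steps $\sigma$ with $s'-\sigma\in[\Delta t',2\Delta t')$, for $\Delta=\Delta_0,2\Delta_0,\dots$ up to $n$. Its steps with $s'-\sigma\ge nt'$ form one more interval, with $\Delta=n$.

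If $\Delta\ge n/4$, we can take $x=2n$ in Lemma 4.3. Otherwise, the interval and the step preceding it lie within epochs $v/2$ and $v$. During the interval, a run makes only proposals that are revealed in it or were private at its start. Lemma 2.2(a) then allows $x\lesssim\Delta+S^*$.

Hence the number of $v$-low proposals revealed in $(n\lambda,s'-\Delta_0v]$ and private after step $s'$ is

$$\lesssim(1+S^*/\Delta_0)\,G^{4/3}\Delta_0^{-1/3}.\tag{3}$$

The last $\Delta_0v$ steps reveal $\lesssim\Delta_0$ further $v$-low proposals.

It remains to handle the first $n\lambda$ steps. The symmetric difference of the two current matchings consists of cycles and at most one path, and it contains every doctor with a private proposal. Delete from it the free doctors, and every doctor who is held in some run by a proposal revealed after step $n\lambda$. Let $N$ be the number of deleted doctors.

For a deleted doctor matched in both runs, the later of her two held proposals is private and was counted above. What remains lies in the graph of Lemma 2.3 with $m=\lambda^4$ and $R=R_v$, for which $\theta\le1/\lambda$. It consists of at most $N+1$ paths and some cycles, so it has $\lesssim N+1$ vertices. We conclude that

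$$S_v\lesssim\Delta_0+(1+S^*/\Delta_0)\,G^{4/3}\Delta_0^{-1/3}.$$

Put $z_v=\max\{1,S_v/G\}$ and $z^*=\max\{z_{v/2},z_v\}$. Choosing $\Delta_0=\min\{n,\lceil G(z^*)^{3/7}\rceil\}$ gives $z_v\le\lambda^c(z^*)^{3/7}$ for an absolute constant $c$. It follows that $z_v\le\lambda^{2c}\sqrt{z_{v/2}}$.

Iterating from $z_{t/(2\lambda)}\le n$ bounds both $z_{t/2}$ and $z_t$ by $\lambda^{4c}n^{1/\lambda}\lesssim1$. This proves (a), and (b) then follows from (3). ∎

Call a clash *early* if it occurs by step $nt_1$. Call it *late* if it occurs in an epoch $t\ge t_1$ and has rank at most $2\lambda R_t$. Every clash counted by $J_t(s)$, for $s\le 2nt$, is early or late.

The first $nt_1$ steps reveal $\lesssim n/t$ proposals of rank at most $3\lambda R_t$. During epoch $t$, there are $\lesssim S$ private proposals of such rank. By (1),

$$\sum_{s\le nt_1}\Pr[s\text{ is a clash of rank}\le2\lambda R_t\mid\text{past}]\lesssim k/t,\tag{4}$$

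$$\Pr[s\text{ is a late clash}\mid\text{past}]\lesssim kS(s-1)/n^2.\tag{5}$$

**Corollary 4.1.** *For every scale $t\ge t_1$, we have $G_t(2nt)\lesssim\Gamma(t)$, where*

$$\Gamma(t)=\sqrt n+\sqrt{nk/t}+kt.$$

*Proof.* Let $\kappa\ge1$ be minimal such that $G_t(2nt)\le\kappa\Gamma(t)$ for all these scales. The function $t\Gamma(t)$ is increasing. So (4), (5), Lemma 4.4(a) and Lemma 2.1 give

$$nJ_t(2nt)\lesssim n+nk/t+kt\,\kappa\Gamma(t)\lesssim\kappa\Gamma(t)^2.$$

Hence $\kappa\lesssim\sqrt\kappa$, and so $\kappa\lesssim1$. ∎

### 4.2 Loyalty $\le n^{1/4}/\ln^Cn$

**Theorem 4.1.** *In the unbalanced market with $k\le n^{1/4}/\ln^Cn$, any two L-DA variants output the same matching w.h.p.*

*Proof.* Let $T$ be the least power of two with $T\ge n^{1/4}$, and let $T'=\lambda^6T$. Both are scales.

Until the first late clash, (4) and Lemma 2.1 give $J_t\lesssim1+k/t$. Lemma 4.4(a) then gives $S\lesssim\sqrt n+\sqrt{nk/t}$ in each epoch $t\in[t_1,T']$. Sum (5) up to the first late clash or step $2nT'$, whichever comes first. The sum is

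$$\lesssim\sum_{t\le T'}\frac{kt}{n}\Big(\sqrt n+\sqrt{nk/t}\Big)\lesssim\frac k{n^{1/4}},$$

which is $o(1)$ for large $C$. An adapted sequence of events has probability at most $\varepsilon$ of producing an occurrence while its summed conditional probabilities are at most $\varepsilon$. So w.h.p. there is no late clash by step $2nT'$. By (4), w.h.p. there is also no early clash of rank at most $2\lambda R_T$.

On these events, Lemma 4.2 shows that there is no dispute after any step in $[nT,2nT']$. By Lemma 4.1, the two runs have the same free doctor after each of these steps. Thus every proposal revealed in $(nT,2nT']$ is replayed at once.

After step $nT'$, the symmetric difference of the matchings is a union of cycles. For a doctor on such a cycle, the later of her two held proposals is private. So both were revealed by step $nT$. The cycle therefore lies in the graph of Lemma 2.3 with $m=\lambda^3T$ and $R=R_{T'}$. Here $\theta=1/\lambda$, so w.h.p. no such cycle exists.

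The two runs now have the same matching and have made the same proposals. As only one doctor is free, they coincide from then on. ∎

### 4.3 Loyalty $\ge n^{1/4}\ln^Cn$

**Theorem 4.2.** *In the unbalanced market with $k\ge n^{1/4}\ln^Cn$, the outputs of two reshuffled variants differ at no fewer than $n/\ln^Cn$ hospitals w.h.p.*

We show that twins force the runs apart (Lemma 4.7), and that runs which are far apart create new twins (Lemma 4.8). Both arguments need a bound, known in advance, on how long a proposal stays private.

A step of an epoch $t\ge t_1$ is a *hit* if its fresh proposal is $t$-low and goes to a split hospital. The steps $nt$, for scales $t\ge t_1$, also count as hits. A *segment* consists of the steps after one hit, up to and including the next hit.

The *depth* $\gamma(\sigma)$ of a step $\sigma>nt_1$ is its distance from the last earlier hit. It is known before the step. A step of epoch $t$ is *deep* if its depth is at least $\lambda^6t$.

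Let $\bar S(t)$ be the average of $S(s-1)$ over the steps $s$ of epoch $t$. By (1), the proposal of step $s$ is a hit with probability $\lesssim S(s-1)/(nt)$. So epoch $t$ contains $\lesssim\bar S(t)$ segments.

**Lemma 4.5.** *Suppose run $i$ reveals a proposal at step $\sigma>nt_1$, and it is private after step $s\ge\sigma$. Let $h_1,\dots,h_m$ be the hospitals that accepted fresh proposals of run $i$ earlier in the same segment. From its acceptance through step $s$, each $h_a$ accepts nothing in the other run. In particular, these accepted proposals are private after step $s$.*

*Proof.* A fresh proposal that is not a hit would get the same answer in both runs, and would free the same doctor. Suppose the runs had the same free doctor at the start of some step of the segment, up to and including $\sigma$. They would then stay together, and the proposal of step $\sigma$ would be replayed at once. So their free doctors differ.

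At a step that is not a hit, the freed doctor is the proposer or comes from a hospital that was not split. Her next proposal is fresh in either case. Thus no replay occurs in the segment before step $\sigma$.

The proposals of run $i$ in the segment therefore form one rejection chain. Hospital $h_a$ releases a doctor $d_a$, who is refused some number of times and then accepted by $h_{a+1}$. Finally $d_m$ makes the proposal of step $\sigma$. Until that step, the other run holds $d_a$ at $h_a$, since a change would require a hit or a replay.

Consider the first later acceptance in the other run at one of these hospitals, say $h_a$. It frees $d_a$, who replays her proposals. Those refused in run $i$ would have been refused in the other run at the time, so they are refused now. She reaches $h_{a+1}$, which still holds $d_{a+1}$ and accepts her.

Continuing in this way, the other run replays the proposal of step $\sigma$ within the same step. So no such acceptance occurs by step $s$. The last claim follows because the other run would accept any of these proposals if it made them. ∎

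**Lemma 4.6.** *The proposal of a deep step $\sigma$ of epoch $t$ is common by step $\sigma+\Lambda(\sigma)\le4nt$, where*

$$\Lambda(\sigma)=\lceil\lambda^6nt^2/\gamma(\sigma)\rceil+\lambda^5t^2.$$

*Proof.* By Lemma 2.2(c), the mover's earlier steps in the segment reveal at least $\gamma(\sigma)/(3\lambda^2t)$ proposals that are $t$-solo at step $\sigma$. Let $X$ be their hospitals. While the proposal of step $\sigma$ is private, Lemma 4.5 shows that the other run holds ranks above $2u_t$ throughout $X$ and accepts nothing there.

By Lemma 2.2(d), within $\Lambda(\sigma)$ steps that run proposes to $X$ with rank at most $u_t$. Such a proposal would be accepted. ∎

For the first $nt_1$ steps we use a simpler bound. Let $Z^0_t$ be the predictable set of those steps whose doctor already has a revealed $t$-low proposal. Lemma 2.2(a) and (c) give $|Z_t^0|\lesssim n/t$.

Suppose a proposal from the first $nt_1$ steps is private after a step of epoch $t$. In the run that has not made it, its doctor is not free, so she is held by an earlier, $t$-low proposal. The private proposal therefore comes from $Z_t^0$.

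**Lemma 4.7.** *For every scale $t\ge t_1$,*

$$\sqrt{nD(t)}\lesssim\sqrt n+\frac n{t^2}+t+\sum_{t_1\le t'\le t}\frac{t'}t\,\bar S(t'),$$

*where the sum is over scales.*

*Proof.* For a step $\tau$ of epoch $t$, let $Z_\tau$ consist of $Z_t^0$ and of the steps $\sigma\in(nt_1,\tau]$ that are not deep or satisfy $\sigma+\Lambda(\sigma)>\tau$. This set is predictable. By Lemma 4.6, it includes the step of every proposal that is private after step $\tau$.

A step $\sigma$ of epoch $t'\ge t_1$ belongs to $Z_\tau$ for a fraction $\lesssim t'/\gamma(\sigma)+t/n$ of the choices of $\tau$. The first term sums to $\lesssim t'$ over a segment. Hence some $\tau$ satisfies

$$|Z_\tau|\lesssim n/t+t^2+\sum_{t_1\le t'\le t}t'\bar S(t').$$

Every $t$-twin is a dispute after step $\tau$. By Lemma 4.1, there are at least $D(t)-1$ merges at that time. Each merge has received two private $t$-low proposals, and both come from $Z_\tau$.

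On the other hand, $Z_\tau$ reveals $\lesssim|Z_\tau|/t+1$ low proposals. Each of its steps sends a low proposal to the hospital of an earlier one with probability $\lesssim(|Z_\tau|/t+1)/(nt)$. Lemma 2.1 gives $D(t)\lesssim1+|Z_\tau|^2/(nt^2)$, and the claim follows. ∎

Let $M$ be a large fixed power of $\lambda$, and let $B=M^{20}$. The exponents hidden in $\lesssim$ below do not depend on $M$. By Lemma 3.1, it suffices to prove Theorem 4.2 when

$$n^{1/4}B^2\le k\le n/B^{12}.$$

Set $t_2=(n/k)^{1/3}\ge B^4$. For $t\ge t_2$ we have $kt\ge B\sqrt n$ and $\Gamma(t)=O(kt)$.

**Lemma 4.8.** *Let $t'\ge t_2$ and $t$ be scales with $4t'\le t\le Bt'$ and $kt\le n/B^5$. Then*

$$\bar S(t')\lesssim\frac t{t'}\cdot\frac n{kt'}\,\big(D(t)+1\big)+\frac n{t'^2}+\frac{kt'}B.$$

*Proof.* A *target* is a proposal that was revealed at a deep step and is currently private and $t$-solo. We first show that for every step $s$ of epoch $t'$,

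$$S(s)\lesssim\frac t{t'}\cdot\#\{\text{targets after step }s\}+\frac n{t'^2}+\frac{kt'}B.\tag{6}$$

Lemma 4.4(a) and Corollary 4.1 give $S\lesssim kt'$ throughout $(nt'/2,2nt']$. Put $\Delta=\lceil B^3G_{t'}(s)\rceil$. Then $\Delta\lesssim B^3kt'$, so $\Delta\le n/8$. We divide the private held proposals into four classes.

1. *Revealed by step $nt_1$.* These are $t'$-low proposals from $Z^0_{t'}$, so there are $\lesssim n/t'^2+1$ of them.

2. *Revealed later, but by step $s-\Delta t'$.* There are $\lesssim kt'/B$ of them, by Lemma 4.4(b).

3. *More recent, with depth at most $2\lambda^6t$.* Each follows a hit in the last $2\Delta t'$ steps. There are $\lesssim B^3(kt')^2/n$ such hits, and each accounts for $\lesssim t/t'\le B$ of these proposals. The total is $\lesssim B^4(kt')^2/n\le kt'/B$.

4. *The rest.* Group them by segment and by run. If the largest depth in a group is $\gamma$, the group has $\lesssim\gamma/t'$ members. By Lemma 2.2(c), that run's steps of depth in $[\gamma/2,\gamma)$ in the segment reveal $\gtrsim\gamma/t$ proposals that are still $t$-solo. These steps are deep, and the proposals are private by Lemma 4.5. So they are targets.

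This proves (6).

Let $Y(s)$ be the number of targets, just before step $s$, that belong to the run not moving at $s$. The number of targets after step $s$ is at most $Y(s)+Y(s+1)$.

Call a deep step $s$ of epoch $t'$ a *strike* if it goes to the hospital of one of these $Y(s)$ targets, with rank at most $u_t$ and within $k$ of the target's rank. At most $\lambda^3t'$ hospitals are unavailable to the proposer, and each target offers at least $k$ suitable ranks. So a deep step is a strike with probability at least

$$(Y(s)-\lambda^3t')\,k/(2n^2).$$

Epoch $t'$ has $\lesssim kt'$ segments, so the fraction of its steps that are not deep is $\lesssim kt'/n\le B^{-5}$. Also $Y(s)\lesssim kt'$ always, and $(t/t')\lambda^3t'\lesssim kt'/B$. Averaging (6) over the epoch and applying Lemma 2.1 now gives the claimed inequality, with the number of strikes in place of $D(t)$.

At a strike, the mover holds a rank above $2u_t$ at that hospital, so it accepts the new proposal. The other run holds the target. Neither proposal can displace the other, and both are common by step $4nt'\le nt$ by Lemma 4.6.

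The hospital is therefore a $t$-twin unless it receives another fresh proposal of rank at most $2u_t$. Strikes occur at distinct hospitals, so by Lemma 2.2(b) their number is at most $2D(t)+2\lambda$. ∎

*Proof of Theorem 4.2.* Let $t_3$ be the least power of two with $t_3\ge M^{10}t_2$. Consider the values $t=t_3,4t_3,16t_3,\dots$ that satisfy $kt\le n/B^5$. They are scales, and $t_3$ is one of them. We prove by induction that

$$D(t)\ge M^{-32}(kt)^2/n.\tag{7}$$

The right side is at least $M^8$, so additive constants are negligible.

For the base case, $k/t_3=(t_2/t_3)^3(kt_3)^2/n\ge M^{-30}(kt_3)^2/(8n)$. Lemma 3.2 gives (7) when $M$ is large enough.

Now assume (7) for $t$, and suppose $4kt\le n/B^5$. The left side of Lemma 4.7 is at least $kt/M^{16}$. Each of the first three terms on its right side is at most $kt/M^{20}$.

We have $t'\bar S(t')\lesssim t'\Gamma(t')$, the latter is increasing in $t'$, and $t/M^9\ge t_2$. So the terms with $t'\le t/M^9$ sum to $\lesssim kt/M^{18}$. For large $M$, some scale $t'\in(t/M^9,t]$ must therefore satisfy $kt/M^{16}\lesssim(t'/t)\bar S(t')$. Lemma 4.8, applied to $t'$ and $4t$, yields

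$$\frac{kt}{M^{16}}\lesssim\frac n{kt'}\big(D(4t)+1\big)+\frac n{t't}+\frac{kt}B.$$

Each of the last two terms is at most $kt/M^{20}$. Hence $D(4t)+1\gtrsim M^{-25}(kt)^2/n$, which implies (7) for $4t$. The same choice of $M$ works in every round.

The last value of $t$ satisfies $kt>n/(4B^5)$. So w.o.p. $D(t)\ge n/B^{12}$. It remains to show that many of these twins survive to the end.

Condition on the coins, on the set of $t$-twins, and on everything revealed by step $2nt$ except the two best ranks at each twin. Replace such a pair of ranks by any $(r,r')\in\{1,\dots,u_t\}^2$ with $0<|r-r'|\le k$. This changes no answer in either run, and it does not change the probability of the revealed record. The pairs are therefore independent and uniform on this set.

The set has at most $2ku_t$ elements, and $k(k+1)$ of them have both ranks at most $k+1$. So each twin independently has both ranks at most $k+1$ with probability at least $k/(2u_t)\ge B^{-5}$. Such a hospital never switches again in either run. By the Chernoff bound, w.h.p. the outputs differ at no fewer than $n/B^{18}$ hospitals. ∎

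## 5 Discussion

With one extra doctor, the rule chooses anything only during the first $O(n\log n)$ proposals. Our results determine, up to logarithmic factors, how much loyalty is needed for these choices to survive the rejection chain that follows. We have not optimized the logarithms. We also do not know whether a constant fraction of the matches, or the identity of the unmatched doctor, changes just above the threshold.

Theorem 4.1 compares two rules fixed in advance. It does not say that all orders agree simultaneously, so it leaves open whether a clearinghouse that knows the preferences can influence the outcome at smaller loyalty. Our proofs also use the fact that exactly one doctor is free. With two or more extra doctors, the rule keeps making choices, and the threshold may be different.
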